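\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bh}{\hat{\beta}}
\newcommand{\bo}{\beta^{0}}
\newcommand{\eh}{\hat{\epsilon}}
\newcommand{\nn}[1]{\lVert #1\rVert_{n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{n}}
\newcommand{\Oc}{\Omega^{S^{c}}}
\newcommand{\GO}{\Gamma_{\Omega}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\amin}{\mathop{\mathrm{arg\,min}}}

\begin{document}

\title{\bf A short proof of the sharp oracle inequality\\ for square root regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the sharp oracle inequality of \citet{sv} for square root regularization with a weakly decomposable norm. The step specific to the square root loss is a lower bound on the norm of the residuals. We obtain it by applying the Cauchy--Schwarz inequality to the residuals and the noise. The bound is better than the original one by a factor of at least two, and it needs neither the Karush-Kuhn-Tucker conditions nor an assumption against overfitting. The oracle inequality then follows, with its original constants, from one chain of inequalities. The same argument allows a smaller penalty level. An example shows that the constant in the prediction bound is optimal, and that one superscript in a consequence stated in the original theorem is a misprint.
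\end{abstract}

\smallskip
\noindent\textit{Square Root LASSO, Sharp Oracle Inequality, Weak Decomposability, Residual Norm, Effective Sparsity.}

\section{Introduction and Model}

In high-dimensional regression the noise level is usually unknown, so one would like to tune an estimator without it. Consider the linear model
\begin{equation}
Y=X\bo+\epsilon,
\end{equation}
with response $Y\in\R^{n}$, design $X\in\R^{n\times p}$, parameter $\bo\in\R^{p}$ and noise $\epsilon\in\R^{n}$. Our arguments are deterministic and apply to every realization $\epsilon\neq0$. Given a norm $\Omega$ on $\R^{p}$ and $\lambda>0$, let
$$\bh\in\amin_{b\in\R^{p}}\left\{\nn{Y-Xb}+\lambda\Omega(b)\right\}$$
be any minimizer, where $\nn{x}^{2}:=x^{T}x/n$. For the $\ell_{1}$-norm this is the square root LASSO of \citet{bcw1}, also known as the scaled LASSO (\citet{sz}).

An oracle inequality is called sharp if the approximation error enters it with constant one. \citet{klt} proved such an inequality for the LASSO, and \citet{vdg1} extended it to weakly decomposable norms. The main result of \citet{sv}, their Theorem 1, is the corresponding inequality for $\bh$. The additional difficulty is that the effective penalty level of $\bh$ is $\lambda\nn{Y-X\bh}$, which has to be bounded from below. Their proof derives the Karush-Kuhn-Tucker (KKT) conditions, deduces a preliminary bound on the prediction error, and turns this into a quadratic inequality for the residual norm. It then proves the oracle inequality separately in two cases.

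The shortest related argument that we know is in the lecture notes of \citet{vdg2}, for the $\ell_{1}$-norm. Lemma 1.4.1 there bounds the residuals by expanding their squared norm. That bound is void on part of the range covered by \citep{sv}, and the oracle inequality is again proved from the KKT conditions in two cases. The $\ell_{1}$-result of \citet{vs} also covers only part of this range. Square root estimators with other penalties are studied by \citet{ov} and \citet{wxs}.

Our proof builds on the following earlier ideas. As in \citep{vdg2} and \citep{sv}, we bound $\Omega(\bh)$ by comparing $\bh$ with $\bo$. We insert this bound into the tangent inequality for the \emph{unsquared} loss at $\bo$, which \citet{bcw1} used to obtain a cone condition. The main observation of this note is that these two facts already control the residuals on the whole range of the theorem. We also write the compatibility condition with a difference of two norms, as in \citet{bcw2} and \citet{dhl}, so that the error need not be shown to lie in a cone. The way of reaching the leading constant one is that of \citet{klt}, and the parameter $\delta$ that brings in the estimation error comes from \citet{vdg1}.

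We use the notation
\begin{align*}
&\eh:=Y-X\bh &&\text{for the residuals,}\\
&\ip{x}{y}:=x^{T}y/n &&\text{for the inner product belonging to }\nn{\cdot},\\
&\Omega^{*}(z):=\max\{z^{T}b:\Omega(b)\le1\} &&\text{for the dual norm,}\\
&b_{S}:=(b_{j}1\{j\in S\})_{j=1}^{p} &&\text{for the part of $b$ on }S\subseteq\{1,\dots,p\}.
\end{align*}
Sections 2 and 3 contain the complete proof, which relies on no result from the papers above. Section 4 gives examples. Numbered statements of \citep{sv} refer to its arXiv version.

\section{Optimality Condition}

We need only the standard first order condition along a line segment. It can be proved without subdifferentials.

\begin{lemma}\label{l:opt}
For every $\beta\in\R^{p}$,
$$\ip{\eh}{X(\beta-\bh)}\le\lambda\nn{\eh}\big(\Omega(\beta)-\Omega(\bh)\big).$$
\end{lemma}

\begin{proof}
Both sides vanish if $\eh=0$, so let $\eh\ne0$. Compare $\bh$ with $\bh+t(\beta-\bh)$ for $0<t\le1$. Since $\Omega$ is convex,
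$$\frac{\nn{\eh}-\nn{\eh-tX(\beta-\bh)}}{t}\le\lambda\big(\Omega(\beta)-\Omega(\bh)\big).$$
As $t\downarrow0$ the left hand side tends to $\ip{\eh}{X(\beta-\bh)}/\nn{\eh}$.
\end{proof}

\section{Sharp Oracle Inequalities for the square root estimator}

We keep the notation of \citep{sv}. For a set $S$, and with the norm $\Oc$ of Assumption II below, put
\begin{align*}
f&:=\frac{\lambda\Omega(\bo)}{\nn{\epsilon}}, &
\lambda^{0}&:=\frac{\Omega^{*}(X^{T}\epsilon)}{n\nn{\epsilon}},\\
\lambda^{S}&:=\frac{\Omega^{*}((X^{T}\epsilon)_{S})}{n\nn{\epsilon}}, &
\lambda^{S^{c}}&:=\frac{\Omega^{S^{c}*}((X^{T}\epsilon)_{S^{c}})}{n\nn{\epsilon}},\\
\tilde\lambda&:=\lambda(1+f), &
\lambda^{*}&:=\frac{\lambda-(1+2f)\lambda^{0}}{f+2},
\end{align*}
and $\lambda^{m}:=\max(\lambda^{S},\lambda^{S^{c}})$. We make two assumptions, both of which are hypotheses of Theorem 1 in \citep{sv}.

\medskip
\noindent\textbf{Assumption I (penalty level):}\\
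The penalty dominates the noise, in the sense that $3(1+f)\lambda^{m}<\lambda$.

\medskip
\noindent\textbf{Assumption II (weak decomposability):}\\
The set $S$ is \emph{allowed}. This means that there is a norm $\Oc$ on the vectors supported in $S^{c}$ with
$$\Omega(b)\ge\Omega(b_{S})+\Oc(b_{S^{c}})\qquad\text{for all }b\in\R^{p}.$$

The original theorem also has an overfitting assumption, which we omit. The design enters the bound through the following quantity from \citet{vdg1}.

\begin{definition}\label{d:eig}
Let $S$ be allowed and $L>0$. The $\Omega$-eigenvalue is
$$\delta_{\Omega}(L,S):=\min\left\{\nn{Xb_{S}-Xb_{S^{c}}}:\ \Omega(b_{S})=1,\ \Oc(b_{S^{c}})\le L\right\}.$$
With $\GO(L,S):=1/\delta_{\Omega}(L,S)$, the $\Omega$-effective sparsity is $\GO^{2}(L,S)$.
\end{definition}

We set $\GO(L,\varnothing):=0$. If the eigenvalue is zero, the oracle bound is infinite and there is nothing to prove, so we take $\GO$ to be finite. The definition then gives an inequality on all of $\R^{p}$.

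\begin{lemma}\label{l:eig}
Let $S$ be allowed and $L>0$. For every $b\in\R^{p}$,
$$\Omega(b_{S})-\Oc(b_{S^{c}})/L\le\GO(L,S)\nn{Xb}.$$
\end{lemma}

\begin{proof}
We may suppose that the left hand side is positive. Then the vector $(b_{S}-b_{S^{c}})/\Omega(b_{S})$ is feasible in Definition \ref{d:eig}, so $\Omega(b_{S})\le\GO(L,S)\nn{Xb}$.
\end{proof}

Next comes the key step. The residuals cannot be small, because the penalty keeps the fit from removing much of their component in the direction of $\epsilon$. Neither assumption is needed here.

\begin{lemma}\label{l:res}
For any norm $\Omega$ and any $\lambda>0$,
$$1-\frac{\lambda^{0}}{\lambda}(1+2f)\le\frac{\nn{\eh}}{\nn{\epsilon}}\le1+f.$$
\end{lemma}

\begin{proof}
Comparing $\bh$ with $\bo$ gives
\begin{equation}\label{e:basic}
\nn{\eh}+\lambda\Omega(\bh)\le(1+f)\nn{\epsilon}.
\end{equation}
This proves the upper bound, and by the triangle inequality it also gives $\lambda\Omega(\bh-\bo)\le(1+2f)\nn{\epsilon}$. The lower bound now follows from the Cauchy--Schwarz inequality and the definition of $\lambda^{0}$:
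\begin{equation}\label{e:cs}
\nn{\eh}\ge\frac{\ip{\epsilon}{\eh}}{\nn{\epsilon}}
=\nn{\epsilon}-\frac{\ip{\epsilon}{X(\bh-\bo)}}{\nn{\epsilon}}
\ge\nn{\epsilon}-\lambda^{0}\Omega(\bh-\bo).
\end{equation}
\end{proof}

\begin{remark}
Assumptions I and II imply $\lambda^{*}>\lambda^{m}$. Indeed, splitting $b=b_{S}+b_{S^{c}}$ and using the definition of the dual norms, we have for all $b\in\R^{p}$
\begin{equation}\label{e:noise}
\frac{\ip{\epsilon}{Xb}}{\nn{\epsilon}}\le\lambda^{S}\Omega(b_{S})+\lambda^{S^{c}}\Oc(b_{S^{c}})\le\lambda^{m}\Omega(b).
\end{equation}
Hence $\lambda^{0}\le\lambda^{m}$, and $(f+2)\lambda^{*}>3(1+f)\lambda^{m}-(1+2f)\lambda^{m}=(f+2)\lambda^{m}$.
\end{remark}

\begin{theorem}[Stucky and van de Geer]\label{t:main}
Let $0\le\delta<1$, let Assumptions I and II hold for $S$, and put
$$L_{S}:=\frac{\tilde\lambda+\lambda^{m}}{\lambda^{*}-\lambda^{m}}\cdot\frac{1+\delta}{1-\delta}.$$
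Then for every $\beta$ with $\supp(\beta)\subseteq S$,
\begin{align}
&\nn{X(\bh-\bo)}^{2}+2\delta\nn{\epsilon}\left[(\lambda^{*}+\lambda^{m})\Omega(\bh_{S}-\beta)+(\lambda^{*}-\lambda^{m})\Oc(\bh_{S^{c}})\right]\nonumber\\
&\qquad\le\nn{X(\beta-\bo)}^{2}+\nn{\epsilon}^{2}\left[(1+\delta)(\tilde\lambda+\lambda^{m})\right]^{2}\GO^{2}(L_{S},S).\label{e:main}
\end{align}
Writing $R(\beta,S)$ for the right hand side, we have in particular
\begin{align}
\nn{X(\bh-\bo)}^{2}&\le R(\beta,S),\label{e:pred}\\
\Omega(\bh_{S}-\beta)+\Oc(\bh_{S^{c}})&\le\frac{R(\beta,S)}{2\delta\nn{\epsilon}(\lambda^{*}-\lambda^{m})}\qquad(\delta>0).\label{e:est}
\end{align}
This applies to the oracle $(\beta_{\star},S_{\star})$, the pair that minimizes $R$ among all such $(\beta,S)$.
\end{theorem}

\begin{proof}
Let $h:=\bh-\beta$, so that $h_{S}=\bh_{S}-\beta$ and $h_{S^{c}}=\bh_{S^{c}}$. Abbreviate
$$u:=\Omega(h_{S}),\quad v:=\Oc(h_{S^{c}}),\quad A:=\nn{\epsilon}(\tilde\lambda+\lambda^{m}),\quad B:=\nn{\epsilon}(\lambda^{*}-\lambda^{m}).$$
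By weak decomposability, $\Omega(\beta)-\Omega(\bh)\le\Omega(\beta)-\Omega(\bh_{S})-v\le u-v$. Since $X(\bh-\bo)=\epsilon-\eh$, inequality \eqref{e:noise} and Lemma \ref{l:opt} yield
\begin{equation}\label{e:inner}
\ip{X(\bh-\bo)}{Xh}\le\nn{\epsilon}(\lambda^{S}u+\lambda^{S^{c}}v)+\lambda\nn{\eh}(u-v)\le Au-Bv.
\end{equation}
In the last step we used $\lambda^{*}\le(f+2)\lambda^{*}\le\lambda\nn{\eh}/\nn{\epsilon}\le\tilde\lambda$, which holds by $\lambda^{*}>0$ and Lemma \ref{l:res}. Note that $(1-\delta)B=(1+\delta)A/L_{S}$. Applying in turn \eqref{e:inner}, Lemma \ref{l:eig} and $2xy-y^{2}\le x^{2}$, we find
\begin{align*}
&\nn{X(\bh-\bo)}^{2}-\nn{X(\beta-\bo)}^{2}+2\delta(Au+Bv)\\
&\qquad=2\ip{X(\bh-\bo)}{Xh}+2\delta(Au+Bv)-\nn{Xh}^{2}\\
&\qquad\le2(1+\delta)A\,(u-v/L_{S})-\nn{Xh}^{2}\\
&\qquad\le2(1+\delta)A\,\GO(L_{S},S)\nn{Xh}-\nn{Xh}^{2}\\
&\qquad\le(1+\delta)^{2}A^{2}\,\GO^{2}(L_{S},S).
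\end{align*}
As $\lambda^{*}\le\tilde\lambda$, this proves \eqref{e:main}. Dropping nonnegative terms on its left hand side gives \eqref{e:pred} and \eqref{e:est}.
\end{proof}

The proof of the theorem is now complete. The same lines give a stronger result if the residual term in \eqref{e:basic} is kept.

\begin{corollary}\label{c:strong}
Let $0\le\delta<1$, let $S$ be allowed and $\supp(\beta)\subseteq S$. In place of Assumption I suppose only that
$$\lambda>\left(1+f+\sqrt{f^{2}+2f}\right)\lambda^{m}.$$
Put
$$\underline\lambda:=\lambda-\frac{2f\lambda\lambda^{0}}{\lambda-\lambda^{0}},\qquad
A':=\nn{\epsilon}(\tilde\lambda+\lambda^{S}),\qquad
B':=\nn{\epsilon}(\underline\lambda-\lambda^{S^{c}}).$$
Then $B'>0$, and with $L':=(1+\delta)A'/((1-\delta)B')$,
\begin{align*}
&\nn{X(\bh-\bo)}^{2}+2\delta\left[A'\Omega(\bh_{S}-\beta)+B'\Oc(\bh_{S^{c}})\right]\\
&\qquad\le\nn{X(\beta-\bo)}^{2}+(1+\delta)^{2}(A')^{2}\,\GO^{2}(L',S).
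\end{align*}
\end{corollary}

\begin{proof}
The hypothesis gives $\lambda>\lambda^{m}$ and $(\lambda-\lambda^{m})^{2}>2f\lambda\lambda^{m}$. Since $\lambda^{0}\le\lambda^{m}$ by \eqref{e:noise}, we get $\underline\lambda\ge\lambda-2f\lambda\lambda^{m}/(\lambda-\lambda^{m})>\lambda^{m}$, so $B'>0$. By \eqref{e:basic},
$$\lambda\Omega(\bh-\bo)\le(1+2f)\nn{\epsilon}-\nn{\eh}.$$
Inserting this into \eqref{e:cs} gives $(\lambda-\lambda^{0})\nn{\eh}\ge(\lambda-\lambda^{0}-2f\lambda^{0})\nn{\epsilon}$, that is, $\lambda\nn{\eh}\ge\underline\lambda\nn{\epsilon}$. Therefore \eqref{e:inner} and the chain after it hold with $A',B',L'$ in place of $A,B,L_{S}$.
\end{proof}

The factor in front of $\lambda^{m}$ is now smaller than $2(1+f)$, and it tends to one as $f\to0$. For the $\ell_{1}$-norm, a threshold with this limit was obtained by \citet{vs}, under a condition that requires $f<\sqrt5-2$.

\medskip
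\noindent\textbf{On the lower bound for the residuals:}\\
Write $x:=(1+2f)\lambda^{0}/\lambda$. The lower bounds for $\nn{\eh}/\nn{\epsilon}$ compare as follows.
\begin{center}
\begin{tabular}{lll}
 & bound & obtained from\\ \hline
\citep{sv}, Lemma 4 & $(1-x)/(f+2)$ & KKT and a quadratic inequality\\
\citep{vdg2}, Lemma 1.4.1 & $\sqrt{1-2x}$ & expanding $\nn{\eh}^{2}$\\
Lemma \ref{l:res} & $1-x$ & Cauchy--Schwarz\\ \hline
\end{tabular}
\end{center}
For $x<1$ the last bound is the largest of the three. The second one does not suffice for Theorem \ref{t:main}: the values $f=3$ and $\lambda^{0}=\lambda^{m}=\lambda/13$ satisfy Assumption I, but give $x=7/13>1/2$.

The overfitting assumption of \citep{sv} has two parts. One is $x<1$, which follows from $\lambda^{*}>0$. The other is a probabilistic condition on the solutions of $Xb=Y$, meant to exclude $\eh=0$. Here $\eh\neq0$ is a consequence of Lemma \ref{l:res}.

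\medskip
\noindent\textbf{On the statement of the prediction bound:}\\
Inequalities \eqref{e:main} and \eqref{e:est} are exactly those of \citep{sv}. The prediction bound \eqref{e:pred} at the oracle is printed there with $\tilde\lambda+\lambda^{S_{\star}^{c}}$ in place of $\tilde\lambda+\lambda^{m}$. This is a misprint. The bound is obtained in \citep{sv} by dropping terms from \eqref{e:main}, which gives $\lambda^{m}$, and their Corollary 1 uses it with $\lambda^{m}$. The first example below shows that the printed version is false in general. By Corollary \ref{c:strong}, the version with $\lambda^{S_{\star}}$ is true, because $L'\le L_{S}$ and $\GO(L,S)$ is nondecreasing in $L$.

\section{Examples}

\subsection*{Square Root LASSO}

For $\Omega=\lVert\cdot\rVert_{1}$ every set is allowed, with $\Oc=\lVert\cdot\rVert_{1}$. Take $n=3$, $p=2$, $\delta=0$ and $0<\lambda\le1/10$. Let $e_{1},e_{2},e_{3}$ be orthonormal for $\ip{\cdot}{\cdot}$, and set
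$$X=(e_{1},e_{2}),\qquad\bo=(2\lambda,0)^{T},\qquad\epsilon=-\frac{\lambda}{4}e_{1}+we_{3},\qquad w:=\sqrt{1-\lambda^{2}/16}.$$
Then $\nn{\epsilon}=1$ and $f=2\lambda^{2}\le0.02$. For every $S$ we have $\lambda^{m}=\lambda/4$, so Assumption I holds, and $\GO^{2}(L,S)=|S|$. Moreover $Y$ is outside the column space of $X$, as it is almost surely under Gaussian noise. Thus the overfitting assumption of \citep{sv} does not exclude this example.

Put $c:=(5/4+f)^{2}\lambda^{2}<4\lambda^{2}$. For $S=\varnothing,\{1\},\{2\},\{1,2\}$ the minimum of $R(\beta,S)$ over $\beta$ is $4\lambda^{2}$, $c$, $4\lambda^{2}+c$ and $2c$, respectively. Hence $S_{\star}=\{1\}$, $\beta_{\star}=\bo$ and $\lambda^{S_{\star}^{c}}=0$.

The estimator minimizes
$$\sqrt{(7\lambda/4-b_{1})^{2}+b_{2}^{2}+w^{2}}+\lambda(|b_{1}|+|b_{2}|).$$
So $\bh_{2}=0$, and differentiating in $b_{1}>0$ gives $\bh_{1}=(7/4-\kappa)\lambda$, where $\kappa:=w/\sqrt{1-\lambda^{2}}\in(1,1.01)$. Consequently
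$$\nn{X(\bh-\bo)}^{2}=(1/4+\kappa)^{2}\lambda^{2}>(5/4)^{2}\lambda^{2}.$$
The bound \eqref{e:pred} equals $(5/4+2\lambda^{2})^{2}\lambda^{2}$. Its ratio to the actual error tends to one as $\lambda\to0$, so the remainder term cannot be multiplied by a universal constant smaller than one. With $\lambda^{S_{\star}^{c}}$ in place of $\lambda^{m}$ the bound would be $(1+2\lambda^{2})^{2}\lambda^{2}$, which is less than the actual error.

\subsection*{Structured Sparsity}

Section 4 of \citep{sv} identifies allowed sets for the group LASSO norm, the sorted $\ell_{1}$-norm of SLOPE, the sparse group LASSO norm and the norms generated by convex cones. Assumption II is all that we require of the norm. Theorem \ref{t:main} and Corollary \ref{c:strong} therefore apply to the square root estimator for each of these penalties.

\section{Discussion}

The proof compares $\bh$ with two competitors. The true parameter $\bo$ determines the size of the residuals, and a small step towards $\beta$ gives the leading constant one. In the original proof the residual bound rests on the first order conditions, whereas here the two comparisons are independent. This removes the preliminary bound on the prediction error, the quadratic inequality and the overfitting assumption. One directional derivative replaces the KKT conditions. Of the two cases in the original proof and the derivation of the cone condition, only the sign check in Lemma \ref{l:eig} remains.

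\end{document}
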